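# Early-stopped aggregation: Sharp oracle inequalities and the price of matching full aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped aggregation (ESA), introduced by Ohn, Fan, Jun and Lin, fits variational posteriors along a ladder of models until the variational free energy rises, and then averages the fits. Its known guarantee covers only the initial stretch of the ladder on which each model improves on the previous one by a large constant factor. We strengthen this in two ways.

First, for i.i.d. data, we show that the unmodified procedure satisfies an oracle inequality in which this factor is $1+o(1)$ and the leading constant is that of the bound for full aggregation. The tolerance is optimal up to logarithmic factors. Second, we give a stopping rule that uses a lower bound on the loss of the true distribution and reproduces the full aggregate in total variation. It allows dependent data, any risk curve and any variational family, and its computational price is the slack in that lower bound. In Gaussian regression, we show that this price is unavoidable for rules that learn only from fitted models, and that one gradient evaluation per step removes it.

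**MSC2020 subject classifications:** Primary 62C10; secondary 62G20.

**Keywords:** Adaptive inference, Early stopping, Model aggregation, Oracle inequality, Variational Bayes.

## 1. Introduction

### 1.1. Motivation and background

Adaptive procedures usually start from a list of models of increasing complexity and let the data decide how much weight each receives. In variational Bayes, one fits each model and then selects (Chérief-Abdellatif, 2019) or averages (Ohn and Lin, 2024) the fits according to their variational free energies. The outcome competes with the best model on the list. However, most of the computation may go to large models that end up with negligible weight.

Ohn, Fan, Jun and Lin (2026) proposed *early-stopped aggregation* (ESA), which climbs the ladder only until the free energy first rises. Their main result (Theorems 3.1 and 3.3) is that the ESA posterior contracts at the rate $\mathcal E^*+\log M$. Here $M$ is the number of models, and $\mathcal E^*$ is the best model risk up to the first step at which the risk fails to fall by a factor $1+\tau_*$. The constant $\tau_*$ must be large enough to absorb the constants in their assumptions. If the risk falls steadily but more slowly, $\mathcal E^*$ can be of order $n$, and the theorem then does not give consistency. The authors point out this lack of sharpness and leave open whether early stopping can match full aggregation in general.

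More is known in particular models. Blanchard, Hoffmann and Reiß (2018) study truncated SVD in a $D$-dimensional Gaussian model with known noise level. They show that residual-based stopping adapts only when the oracle index is at least of order $\sqrt D$, and that a burn-in followed by model selection restores full adaptation. Jahn, Pillaud-Vivien and Schertzer (2026) study residual-based stopping for stochastic gradient descent. Agarwal, Bartlett and Duchi (2012) treat general nested classes, spreading a prescribed budget over a grid of them. These results do not cover general variational posteriors.

### 1.2. Our contributions

We address both the constant $\tau_*$ and the comparison with full aggregation.

**A sharp theorem for the same procedure.** For i.i.d. data, ESA passes every step at which the expected excess free energy drops by more than roughly its square root (Theorem 3.2). Thus $\tau_*$ can be replaced by any $\tau>0$, and even by $\tau\to0$ (Corollary 3.3). The square-root scale cannot be lowered.

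The main tool is a two-sided concentration inequality for the minimized free energy, valid for arbitrary priors and variational families and for unbounded losses. Boucheron and Massart (2011) prove a related inequality for empirical risk minimization with bounded losses. The inequality of Adamczak (2008) allows unbounded classes, but needs a two-sided envelope and involves the largest variance in the class. Our proof uses the coupling method of Marton (1996), in the spirit of Samson (2007).

**Matching full aggregation on every risk curve.** Given a lower bound on the loss of the true distribution, a modified rule stops early and agrees with the full aggregate in total variation (Theorem 4.1). It attains the minimum over *all* models. It needs only one of the two moment conditions of Ohn et al. (2026), and none of their conditions on the variational family.

**The price of a global guarantee.** In Gaussian regression with noise variance known to within $s/n$, the extra model complexity that must be fitted is of order $s+\sqrt n$ (Theorem 4.2). In particular, when the variance is unknown, no rule that sees only fitted models can both stop early and match full aggregation. One gradient evaluation per step overcomes this obstruction (Theorem 4.3).

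### 1.3. Organization

Section 2 gives the setting and recalls the earlier guarantees. Section 3 contains the sharp theory for ESA, and Section 4 the global results. Section 5 discusses what remains open. All proofs are in the Supplement.

## 2. Preliminaries

### 2.1. Notation

We write $[M]=\{1,\dots,M\}$, $x_\pm=\max(\pm x,0)$ and $Qg=\int g\,dQ$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|$. Probability and expectation under the true distribution are $\mathbb P$ and $\mathbb E$. The constants $c,C,C_0,C_1,C_2$ depend only on the quantities $\lambda,\xi_1,\dots,\xi_4$ below, and $c,C$ may change between lines.

### 2.2. Setup

We use the framework of Ohn et al. (2026). A sample of size $n$ determines a loss $\ell_n(\theta)\ge0$ for each parameter $\theta$ and a loss $\ell_n^\star\ge0$ for the true distribution. The excess loss is $\ell_n^\triangle(\theta)=\ell_n(\theta)-\ell_n^\star$, and the excess risk is $\mathcal L_n(\theta)=\mathbb E\ell_n^\triangle(\theta)\in[0,\infty)$.

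Model $k\in[M]$ has a parameter space $\Theta_k$, a prior $\Pi_k$ and a variational family $\mathcal Q_k$. These may depend on $n$ but not on the data. For a learning rate $\lambda>0$, the minimized variational free energy is
$$F(k)=\min_{Q\in\mathcal Q_k}\{\lambda Q\ell_n+\mathrm{KL}(Q,\Pi_k)\},$$
and $\widehat Q_k$ is a minimizer, assumed to exist and to be measurable. We put $\Gamma(k)=F(k)-\lambda\ell_n^\star$.

**Assumption A.** There are $\xi_1,\xi_2,\xi_3>0$ such that, for every $\theta$,
$$\mathbb E e^{-\lambda\ell_n^\triangle(\theta)}\le e^{-\xi_1\mathcal L_n(\theta)},\tag{A1}$$
$$\mathbb E e^{\xi_2\lambda\ell_n^\triangle(\theta)}\le e^{\xi_3\mathcal L_n(\theta)}.\tag{A2}$$

Three population quantities describe model $k$:
$$\mathcal E(k)=-\log\Pi_ke^{-\xi_1\mathcal L_n},\qquad \mathcal F(k)=\mathbb E\Gamma(k),\qquad \mathcal V(k)=\inf_{Q\in\mathcal Q_k}\{\lambda Q\mathcal L_n+\mathrm{KL}(Q,\Pi_k)\}.$$
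We assume throughout that $\mathcal V(k)<\infty$. Under (A1), $0\le\mathcal E\le\mathcal F\le\mathcal V$ (Lemma A.1). Ohn et al. work with $\mathcal E$. We work with $\mathcal F$, because it is the curve that the stopping criterion tracks.

**Assumption B.** There is $\xi_4>0$ such that $\mathcal V(k)\le\xi_4\mathcal E(k)$ for all $k$.

Assumption A is theirs, while Assumption B is weaker than theirs. They require some $Q\in\mathcal Q_k$ for which both $\log Qe^{\xi_3\mathcal L_n}$ and $\mathrm{KL}(Q,\Pi_k)$ are at most $\xi\mathcal E(k)$. By (A2) and Jensen's inequality, this implies Assumption B with $\xi_4=\xi(1+1/\xi_2)$.

### 2.3. Related statistical methodologies

#### 2.3.1. Full aggregation

Fix weights $\pi_k>0$ with $\sum_k\pi_k\le1$. Unless stated otherwise, $\pi_k=1/M$. The aggregate of the first $m$ models is
$$\widehat Q^{\le m}=\frac{\sum_{k\le m}\pi_ke^{-F(k)}\widehat Q_k}{\sum_{k\le m}\pi_ke^{-F(k)}}.$$
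The full aggregate $\widehat Q^{\le M}$ is the adaptive variational posterior of Ohn and Lin (2024). The standard PAC-Bayes argument (Zhang, 2006; Alquier, Ridgway and Chopin, 2016), recalled in Lemma A.1, gives
$$\xi_1\mathbb E\,\widehat Q^{\le M}\mathcal L_n\le\mathcal G^*:=\min_{k\in[M]}\{\mathcal F(k)+\log(1/\pi_k)\}.\tag{2.1}$$
This is our benchmark. By Markov's inequality, bounds of this kind imply posterior contraction at the same rate.

#### 2.3.2. Early-stopped aggregation

ESA returns $\widehat Q^{\le\widehat m}$, where $\widehat m$ is the first $k\ge2$ with $F(k-1)<F(k)$, or $M$ if there is none. Let $k_0$ be the first $k<M$ with $\mathcal E(k)\le(1+\tau_*)\mathcal E(k+1)$, or $M$ if there is none. The rate proved by Ohn et al. is $\mathcal E^*+\log M$, where $\mathcal E^*=\min_{k\le(k_0+1)\wedge M}\mathcal E(k)$. Their proof takes $1+\tau_*>\xi(1+1/\xi_2)=\xi_4$.

## 3. Sharp theory for early-stopped aggregation

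### 3.1. Early-stopped aggregation with look-ahead

Our analysis also covers rules with patience, which are common in practice (Prechelt, 1998). Let $h:[M]\to[M]$ be nondecreasing, with $h(k)>k$ for $k<M$. Define
$$\widehat k=\min\{k:F(k)<F(j)\text{ for all }k<j\le h(k)\},\qquad \widehat m=h(\widehat k).$$
The condition is vacuous at $k=M$, and only the first $\widehat m$ models are fitted. **The choice $h(k)=(k+1)\wedge M$ is exactly the original ESA.**

### 3.2. Theoretical properties

#### 3.2.1. Assumptions

**Assumption C.** The observations $X_1,\dots,X_n$ are i.i.d. with law $P$. The losses are $\ell_n(\theta)=\sum_i\ell(\theta,X_i)$ and $\ell_n^\star=\sum_i\ell^\star(X_i)$, with $\ell,\ell^\star\ge0$. With $W=\lambda\ell^\star$, the number $b\ge1$ satisfies
$$nP\big[e^{(W-b)_+/b}-1\big]\le1.$$

The tail condition concerns only the loss of the true distribution. If $W$ is bounded, $b$ can be a constant. If $Pe^{W/w}\le2$ for some $w\ge1$ and $n\ge2$, one can take $b=w\log(2n)$.

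**Example 1 (Gaussian regression).** Let $Y_i=\langle\theta^\star,\zeta_i\rangle+\sigma\varepsilon_i$, where the $\varepsilon_i$ and all coordinates of the sequences $\zeta_i$ are independent standard normal variables. Suppose $\|\theta^\star\|_2\le1/2$ and $\sigma^2\le2$. Use the square loss and $\lambda=1/8$.

For $1\le d_1<\dots<d_M\le n/60$, identify $\mathbb R^{d_k}$ with the first $d_k$ coordinates. Let $\Theta_k$ be its unit ball, $\Pi_k$ the uniform prior, and $\mathcal Q_k$ the set of all distributions on $\Theta_k$. Put
$$\beta_k=\sum_{j>d_k}(\theta_j^\star)^2,\qquad H_k=\frac{d_k}2\log\frac n{20d_k}.$$
Lemma A.4 shows that Assumptions A–C hold with $\xi_1=1/20$, $\xi_4=5$ and $b=\log(2n)$, and that
$$\frac{n\beta_k}{20}+H_k\le\mathcal E(k),\qquad \frac{n\beta_k}8-H_k\le\mathcal F(k)\le\mathcal V(k)\le\frac{n\beta_k}8+5H_k.\tag{3.1}$$

#### 3.2.2. Fluctuations of the free energy

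The constant $\tau_*$ arises because Assumptions A and B locate $\Gamma(k)$ only up to a constant factor. The next theorem locates it up to a lower-order term.

**Theorem 3.1.** *Under Assumptions A and C, for every $k\in[M]$ and $t\ge1$,*
$$\mathbb P\Big(|\Gamma(k)-\mathcal F(k)|>C_0\big\{b\sqrt{\mathcal V(k)t}+\mathcal V(k)\sqrt{t/n}+bt\big\}\Big)\le2e^{-t}.$$

Fix $t\ge1$ and let $u=t+\log M$. Under Assumption B we have $\mathcal V\le\xi_4\mathcal F$. A union bound therefore gives a constant $C_1\ge1$ such that, with probability at least $1-2e^{-t}$,
$$|\Gamma(k)-\mathcal F(k)|\le r(\mathcal F(k))\ \text{ for all }k,\qquad r(x):=C_1\big\{b\sqrt{xu}+x\sqrt{u/n}+bu\big\}.\tag{3.2}$$
Note that $r(x)=o(x)$ whenever $b^2u=o(x)$ and $u=o(n)$.

#### 3.2.3. Stopping properties and oracle inequality

Let $k^\dagger$ be the first index at which no improvement larger than these fluctuations is in sight:
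$$k^\dagger=\min\{k:\mathcal F(k)\le\mathcal F(j)+2r(\mathcal F(k))\text{ for all }k<j\le h(k)\}.$$
Define also
$$\mathcal F^\dagger=\min_{j\le h(k^\dagger)}\mathcal F(j),\qquad k^\circ=\max\{k:\mathcal F(k)-r(\mathcal F(k))\le\mathcal F^\dagger+r(\mathcal F^\dagger)\}.$$

**Theorem 3.2 (Sharp oracle inequality for ESA).** *Under Assumptions A–C, with probability at least $1-3e^{-t}$,*
$$h(k^\dagger)\le\widehat m\le h(k^\circ)\qquad\text{and}\qquad \xi_1\widehat Q^{\le\widehat m}\mathcal L_n\le\mathcal F^\dagger+2r(\mathcal F^\dagger).$$

To state this in the form used by Ohn et al., put
$$k_\tau=\min\{k:\mathcal F(k)\le(1+\tau)\mathcal F(j)\text{ for all }k<j\le h(k)\},\qquad \mathcal F_\tau^*=\min_{j\le h(k_\tau)}\mathcal F(j).$$

**Corollary 3.3.** *Under Assumptions A–C, for every $\tau$ with $C_2\sqrt{u/n}\le\tau\le1$, with probability at least $1-3e^{-t}$,*
$$\xi_1\widehat Q^{\le\widehat m}\mathcal L_n\le(1+\tau)\mathcal F_\tau^*+C_2b^2u/\tau^2.$$
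*If $\mathcal F_\tau^*>C_2b^2u/\tau^2$, then $\widehat m\ge h(k_\tau)$ on the same event.*

Take $\tau$ so small that $(1+\tau)\xi_4\le1+\tau_*$. Every $k<k_0$ then has $\mathcal F(k)>(1+\tau)\mathcal F(k+1)$, so $k_\tau\ge k_0$ and $\mathcal F^*_\tau\le\xi_4\mathcal E^*$. The new oracle is thus never of larger order than the old one, while the additive remainder carries an extra factor $b^2$. The next example shows that the oracle can improve by a power of $n$.

**Example 2 (Adaptation to every smoothness).** In Example 1, let $d_k=2^k$ and $M=\lfloor\log_2(n/60)\rfloor$. Suppose $\beta_k=d_k^{-2\alpha}/4$ for some $\alpha>0$, and use the original ESA. Implied constants here may depend on $\alpha$.

Fix $\tau\le1$ with $1+\tau<4^\alpha$. If $k=k_\tau<M$, then (3.1) and $H_{k+1}\le2H_k$ give $n\beta_k\lesssim H_k$. Hence $\mathcal F(k)\lesssim H_k\le\mathcal F(j)$ for every $j\ge k$. In all cases, therefore,
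$$\mathcal F^*_\tau\asymp\min_{k\in[M]}\mathcal F(k)\asymp n(\log n/n)^{2\alpha/(2\alpha+1)}.$$
So ESA attains the rate of full aggregation for every $\alpha>0$.

In contrast, (3.1) and the definition of $k_0$ give $n4^{-\alpha k_0}\lesssim\mathcal E(k_0)\lesssim n(1+\tau_*)^{1-k_0}$. When $4^\alpha<1+\tau_*$, this forces $k_0=O(1)$, and the earlier theorem gives only the trivial rate $\mathcal E^*\asymp n$.

**Remark 1 (The square-root scale is necessary).** Take the data of Example 1 with $\theta^\star=0$ and $\sigma=1$. Fix $a>0$, and let $v\to\infty$ with $v=o(n)$. Use three point-mass priors, at
$$\sqrt{(v+a\sqrt v)/n}\,e_1,\qquad \sqrt{v/n}\,e_2,\qquad 0,$$
where $e_j$ is the $j$th unit vector. Assumptions A–C hold, and $\mathcal F=\lambda(v+a\sqrt v,\,v,\,0)$.

By the central limit theorem, $\{\Gamma(1)-\Gamma(2)\}/(\lambda\sqrt v)$ converges in law to $N(a,8)$. The original ESA therefore stops at model 2 with probability bounded away from zero, and its risk is then at least $v$. So no constant multiple of $\sqrt x$ can replace $r(x)$ with vanishing failure probability. For $x\le n$ we have $r(x)\lesssim b\sqrt{xu}+bu$, which exceeds $\sqrt x$ only through $b$ and $u$.

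**Remark 2 (Assumption C cannot be dropped).** Let the sample consist of $n$ copies of one fair sign $\varsigma$. Take $\lambda=1$, $\ell_n^\star=0$, and three point-mass priors with losses $\frac34v(2+\varsigma)$, $v$ and $0$. Assumptions A and B hold with $(\xi_1,\dots,\xi_4)=(\frac12,1,\frac32,2)$, and $\mathcal F^*_\tau=0$ for $\tau<1/2$. Yet with probability $1/2$ the original ESA stops at model 2 and has risk at least $v$, which is arbitrary.

## 4. Certified early-stopped aggregation

### 4.1. The stopping rule

A rule that compares neighbouring models can be stopped by a plateau that hides a much better model. We now stop only when the remaining models are certified to have negligible weight. This requires a lower bound on their complexity. In this subsection and the next, the weights $\pi_k$ are arbitrary.

**Assumption D.** Known numbers $0\le H_1\le\dots\le H_M$ satisfy $\sum_k\pi_ke^{H_k-\mathcal E(k)}\le1$.

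This holds for any weights if $H_k\le\mathcal E(k)$, as in Example 1. It also holds for *any* such sequence $(H_k)$ if we choose $\pi_k=e^{-H_k}/M$.

Let $B$ be any statistic, intended as a lower bound on $\lambda\ell_n^\star$. We call $B$ the *floor* and $\gamma=\lambda\ell_n^\star-B$ its *slack*. For $\delta\in(0,1]$ and $H_{M+1}=\infty$, define
$$\widetilde m=\min\Big\{m:-\log\sum_{k\le m}\pi_ke^{-F(k)}+\log\frac1\delta\le B+H_{m+1}\Big\}.\tag{4.1}$$
The rule combines two classical ideas: branch and bound (Furnival and Wilson, 1974) and the discrepancy principle. Agarwal et al. (2012) use a related deterministic cut-off to discard classes with large penalties.

### 4.2. Global oracle inequality and not-too-late-stopped property

**Theorem 4.1 (Matching full aggregation).** *Under (A1) and Assumption D,*

1. $\mathbb E\,\mathrm{TV}(\widehat Q^{\le\widetilde m},\widehat Q^{\le M})\le\delta+\mathbb P(\gamma<0)$;
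2. $\xi_1\mathbb E\,\widehat Q^{\le\widetilde m}\mathcal L_n\le\mathcal G^*+\mathbb E\gamma_-+\delta$;
3. $\mathbb EH_{\widetilde m}\le\mathcal G^*+\mathbb E\gamma_++\log(1/\delta)+\delta$.

For a valid floor, meaning $\gamma\ge0$, part 2 is the benchmark (2.1) up to the additive term $\delta$. With uniform weights and Assumption B, it gives contraction at the rate
$$\min_{k\in[M]}\mathcal E(k)+\log M,$$
whatever the shape of the risk curve. As $\delta\to0$, part 1 also transfers statements about the full aggregate such as contraction in other metrics.

The floor $B=0$ is always valid, but it saves computation only when $\ell_n^\star$ is small. Suppose instead that the data are i.i.d. and $\ell^\star$ is sub-exponential with known mean. Bernstein's inequality then provides a floor with $\mathbb P(\gamma<0)\le1/n$ and $\mathbb E\gamma_+=O(\sqrt{n\log n})$.

**Remark 3 (Two extensions).** The proof does not use nestedness. Models with several indices, such as depth and width, can therefore simply be sorted by $H_k$. Also, parts 1 and 3 allow $\xi_1=0$, so with $\pi_k=e^{-H_k}/M$ they cover the ordinary likelihood. Both cases lie outside the theory of Ohn et al.

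### 4.3. Optimality of the computational price

We return to Example 1, with uniform weights. Consider a procedure that returns an index $m'$ and a distribution $\widehat Q$ on $\mathbb R^{d_{m'}}$. Call it *fit-based* if, for every $m$, the event $\{m'\le m\}$ is determined by the responses, the first $d_m$ covariates and independent randomization. This covers any aggregation rule that uses only the posteriors, free energies and residuals of fitted models, with $m'$ the largest index fitted. Such a rule may skip models.

For $0\le s\le n/8$, let $\mathcal P_s$ be the set of true distributions in Example 1 with $1-s/n\le\sigma^2\le1$.

**Theorem 4.2.**

1. *There is a fit-based procedure such that, throughout $\mathcal P_s$,*
$$\mathbb E\,\widehat Q\mathcal L_n\le60\,\mathcal G^*\qquad\text{and}\qquad\mathbb EH_{m'}\le\mathcal G^*+s+2\sqrt n+1.$$
2. *Suppose a fit-based procedure satisfies $\mathbb E\,\widehat Q\mathcal L_n\le R\,\mathcal G^*$ throughout $\mathcal P_s$. Then, when $\theta^\star=0$ and $\sigma=1$, we have $\mathbb P(m'\ge k)\ge1/2$ for every $k\in[M]$ with*
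$$5H_k+\log M<\frac{s+\sqrt n/2}{4R}.$$

The burn-in used for part 1 and the hidden-signal argument for part 2 are adapted from Blanchard et al. (2018), whose known-noise setting corresponds to $s=0$.

On the ladder of Example 2, the truth $\theta^\star=0$ has $\mathcal G^*=O(\log n)$. For $s=n/8$ and fixed $R$, part 2 nevertheless forces the procedure to fit a model of complexity of order $n$. Thus, without information beyond the fits, the open question of Ohn et al. has a negative answer.

### 4.4. Certification by a gradient

For well-conditioned convex losses, a gradient supplies the missing information. Let $\Theta_k\subset\mathbb R^{d_k}$, where $\mathbb R^{d_1}\subset\dots\subset\mathbb R^{d_M}$, and let $\ell_n$ be twice differentiable on $\mathbb R^{d_M}$. Fix $\mu>0$ and $0\le H_1\le\dots\le H_M$ with
$$\sup_{z\in\mathbb R^{d_k}}\int e^{-\mu\|\theta-z\|^2/2}\,d\Pi_k(\theta)\le e^{-H_k}.\tag{4.2}$$

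After fitting $m$ models, let $j$ minimize $F$ over $[m]$, and let $\bar\theta$ be the mean of $\widehat Q_j$. Write $g_k$ for the projection of $\lambda\nabla\ell_n(\bar\theta)$ onto $\mathbb R^{d_k}$. Let $\check m$ be the first $m$ such that
$$F(j)+\log\frac M\delta\le\lambda\ell_n(\bar\theta)-\frac{\|g_k\|^2}{2\mu}+H_k\qquad\text{for all }k>m.\tag{4.3}$$
One gradient yields all the $g_k$. This use of convexity is akin to safe screening (Ndiaye et al., 2017). The overfit of model $k$ is $O_k=\lambda\ell_n^\star-\inf_{\mathbb R^{d_k}}\lambda\ell_n$.

**Theorem 4.3.** *For every sample such that $\mu I\preceq\lambda\nabla^2\ell_n\preceq\kappa\mu I$ on $\mathbb R^{d_M}$, we have $\mathrm{TV}(\widehat Q^{\le\check m},\widehat Q^{\le M})\le\delta$. If also $\kappa O_k\le H_k/2+x$ for all $k$ and some $x\ge0$, then*
$$H_{\check m}\le2\kappa\min_k\Gamma(k)_++2x+2\log(M/\delta).$$

**Corollary 4.4.** *In Example 1, let $d_M=o(n)$ and $\mu=n/10$. For all large $n$, all $(\theta^\star,\sigma)$ and all $t\ge1$, with probability at least $1-2e^{-t}-2e^{-n/50}$,*
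$$\mathrm{TV}(\widehat Q^{\le\check m},\widehat Q^{\le M})\le\delta\qquad\text{and}\qquad H_{\check m}\le C\{\mathcal G^*+t+\log(1/\delta)\}.$$

The rule does not use the noise level, and the term $s+\sqrt n$ has disappeared. Each step adds one gradient evaluation, at a cost of $O(nd_M)$ operations.

## 5. Conclusion and future work

For i.i.d. data, the large constant in the theory of ESA comes from the analysis: the procedure passes every drop that exceeds the fluctuations of its criterion. Plateaus, on the other hand, are a real obstruction. A floor or a gradient overcomes them, and early stopping then reproduces full aggregation.

Several questions remain. We do not know whether the factor $b$ in the leading term of (3.2) is needed, or which kinds of weak dependence preserve Theorem 3.2. It would also be useful to find inexpensive certificates for nonconvex models, which Theorem 4.3 does not cover.

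# Supplement

## Appendix A. Proofs for Section 3

We use the Donsker–Varadhan inequality and the convexity of the log-Laplace transform:
$$Qg\le\mathrm{KL}(Q,\Pi)+\log\Pi e^g,\tag{DV}$$
$$\log Pe^{\int g_\theta\,dQ(\theta)}\le\int\log Pe^{g_\theta}\,dQ(\theta).\tag{Cx}$$
By Jensen's inequality we may scale $\xi_2$ and $\xi_3$ down together, so we assume $\xi_2\le1$.

Put $\psi(x)=e^x-1-x$ and, for $x\ge0$, $\phi(x)=x\wedge x^2$. For a probability density $\rho$ with respect to $P$, write $\mathrm{Ent}(\rho)=P(\rho\log\rho)$. Finally, let $S_m=\sum_{k\le m}\pi_ke^{-\Gamma(k)}$.

### A.1. Lemmas

The first lemma collects standard PAC-Bayes facts.

**Lemma A.1.** *Assume (A1).*

1. *$\mathbb Ee^{-\Gamma(k)}\le e^{-\mathcal E(k)}$ and $\mathcal E(k)\le\mathcal F(k)\le\mathcal V(k)$.*
2. *There are random variables $Z_k,Z$ with $\mathbb Ee^{Z_k}\le1$ and $\mathbb Ee^Z\le1$ such that, for all $k$ and $m$,*
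$$\xi_1\widehat Q_k\mathcal L_n\le\Gamma(k)+Z_k,\qquad \xi_1\widehat Q^{\le m}\mathcal L_n\le-\log S_m+Z.$$
3. *If (A2) also holds, then $\log\mathbb Ee^{\xi_2\Gamma(k)}\le C\mathcal V(k)$.*

*Proof.* By (DV), $e^{-\Gamma(k)}\le\Pi_ke^{-\lambda\ell_n^\triangle}$. Taking expectations gives the first claim, and Jensen's inequality gives $\mathcal E\le\mathcal F$.

For each fixed $Q\in\mathcal Q_k$, we have $\Gamma(k)\le\lambda Q\ell_n^\triangle+\mathrm{KL}(Q,\Pi_k)$. This gives $\mathcal F\le\mathcal V$. With (Cx) and (A2), it also gives $\log\mathbb Ee^{\xi_2\Gamma(k)}\le\xi_3Q\mathcal L_n+\xi_2\mathrm{KL}(Q,\Pi_k)$, which proves part 3.

For part 2, set $Z_k=\log\Pi_ke^{\xi_1\mathcal L_n-\lambda\ell_n^\triangle}$ and $Z=\log\sum_{k\le M}\pi_ke^{Z_k}$. The moment bounds follow from (A1), and the first inequality from (DV). With $\omega_k=\pi_ke^{-\Gamma(k)}/S_m$, concavity of the logarithm gives
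$$\sum_{k\le m}\omega_k\{\Gamma(k)+Z_k\}=-\log S_m+\sum_{k\le m}\omega_k\log\frac{\pi_ke^{Z_k}}{\omega_k}\le-\log S_m+Z.\qquad\square$$

**Lemma A.2 (Coupling).** *Let $\nu=P^n(\cdot\mid A)$ and $K=-\log P^n(A)<\infty$. For either assignment of the laws $P^n$ and $\nu$ to $U$ and $V$, there are a coupling $(U,V)$ and $\sigma$-fields $\mathcal A_i\supset\sigma(U)$ with the following property. Given $\mathcal A_i$, the law of $V_i$ is*
$$q_i\,dP+(1-p_i)\delta_{U_i},$$
*where $q_i\ge0$ is a random bounded function and $p_i=Pq_i\le1$. Moreover,*
$$\sum_{i=1}^n\mathbb E\big[\mathrm{Ent}(q_i+1-p_i)+p_i^2\big]\le5K.$$

*Proof.* For a bounded density $\rho$, define
$$\Lambda_\rho(dx,dy)=(\rho(y)-\rho(x))_+P(dx)P(dy)+P[\rho\wedge\rho(x)]\,P(dx)\delta_x(dy).$$
The identity $(a-a')_++a\wedge a'=a$ shows that its marginals are $P$ and $\rho P$. Also,
$$\begin{aligned}I(\rho)&:=\iint\frac{(\rho(y)-\rho(x))_+^2}{\rho(y)}P(dx)P(dy)\le4\iint\big(\sqrt{\rho(y)}-\sqrt{\rho(x)}\big)_+^2P(dx)P(dy)\\&=4\{1-(P\sqrt\rho)^2\}\le4\,\mathrm{Ent}(\rho).\end{aligned}$$
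Here $0/0=0$, and the last step uses $P\sqrt\rho\ge e^{-\mathrm{Ent}(\rho)/2}$, which follows from Jensen's inequality.

Generate the pairs $(X_i,X_i')$ in order, drawing the $i$th from $\Lambda_{\rho_i}$. Here $\rho_i$ is the conditional density under $\nu$ of the $i$th coordinate, given that the earlier coordinates equal $X'_{<i}$. It is bounded by $1/P^n(A\mid X'_{<i})$. Then $X\sim P^n$ and $X'\sim\nu$, and the chain rule gives $\sum_i\mathbb E\,\mathrm{Ent}(\rho_i)=K$. We now drop the index from $\rho_i,q_i,p_i$.

*Case $(U,V)=(X',X)$.* Disintegrate each factor of the joint law along its second coordinate. Given $\mathcal A_i=\sigma(X')$, the law of $X_i$ has the stated form with $q=(1-\rho/\rho(X_i'))_+$. Entropy is at most the $\chi^2$ divergence, so
$$\mathrm{Ent}(q+1-p)+p^2\le P(q-p)^2+p^2=Pq^2.$$
Given $X'_{<i}$, the mean of $Pq^2$ is $I(\rho)\le4\,\mathrm{Ent}(\rho)$.

*Case $(U,V)=(X,X')$.* Disintegrate along the first coordinates. Given $\mathcal A_i=\sigma(X,X'_{<i})$, the law of $X'_i$ has the stated form with $q=(\rho-z)_+$, where $z=\rho(X_i)$. By the Cauchy–Schwarz inequality, $p^2\le P(q^2/\rho)$. Given $X'_{<i}$, the mean of the right side is $I(\rho)$.

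It remains to show that $\tilde\rho=q+1-p$ satisfies $\mathrm{Ent}(\tilde\rho)\le\mathrm{Ent}(\rho)$. If $z=0$, then $\tilde\rho=\rho$. Otherwise $\log\tilde\rho$ is bounded. Both $\log\tilde\rho$ and the centred function $\rho-\tilde\rho=\rho\wedge z-P(\rho\wedge z)$ are nondecreasing functions of $\rho$, so $P[(\rho-\tilde\rho)\log\tilde\rho]\ge0$. Hence
$$\mathrm{Ent}(\tilde\rho)\le P(\rho\log\tilde\rho)\le\mathrm{Ent}(\rho).$$
Summing over $i$ completes both cases. $\square$

**Lemma A.3.** *Suppose that $\eta=Pf\in[0,\infty)$, $Pe^{-f}\le1$ and $\log Pe^{\xi_2f}\le\xi_3\eta/\lambda$. Then, for $0<a\le\xi_2$,*
$$\log Pe^{a(f-\eta)}\le C\{a^2\eta+\phi(a\eta)\}.$$

*Proof.* Put $\bar\eta=1\vee\eta$, $\tilde f=\xi_2f/\bar\eta$ and $s=a\bar\eta/\xi_2$. Jensen's inequality gives $Pe^{\tilde f}\le e^{C\eta/\bar\eta}$ and $Pe^{-\tilde f}\le1$. Thus $P(\cosh\tilde f-1)\le C\eta/\bar\eta$.

If $s\le1$, then $\psi(sx)\le2s^2(\cosh x-1)$ for all $x$, and so
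$$\log Pe^{a(f-\eta)}\le P\psi(s\tilde f)\le Ca^2\eta\bar\eta\le C(a^2\eta+a^2\eta^2).$$
In this case $a\eta\le1$, so $a^2\eta^2=\phi(a\eta)$.

If $s>1$, then $\bar\eta=\eta$ and $a\eta>\xi_2$. Jensen's inequality gives $\log Pe^{af}\le Ca\eta\le C\phi(a\eta)/\xi_2$. $\square$

**Lemma A.4.** *In Example 1, the sequence $H_k$ is nondecreasing and (3.1) holds. Assumptions A–C hold with $(\xi_1,\dots,\xi_4)=(\frac1{20},\frac12,\frac1{10},5)$ and $b=\log(2n)$. Condition (4.2) holds with $\mu=n/10$.*

*Proof.* Let $x=\|\theta-\theta^\star\|^2\le9/4$, so that $\mathcal L_n(\theta)=nx$. Integrating first over the noise shows that the excess loss of one observation has moment generating function
$$s\mapsto\{1-2(s+2s^2\sigma^2)x\}^{-1/2}.$$
At $s=-1/8$ this is at most $(1+x/8)^{-1/2}\le e^{-x/20}$. At $s=1/16$ it is at most $(1-5x/32)^{-1/2}\le e^{x/10}$. By log-convexity of the left sides, it suffices to check these two bounds at $x=0$ and $x=9/4$. This proves Assumption A. Assumption C follows from $Pe^W\le\sqrt2$.

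Write $d=d_k$. Since $d\le n/60$, the sequence $H_k$ is nondecreasing and $H_k\ge d/2$. The unit ball contains a cube of volume $(4/d)^{d/2}$, so
$$\int e^{-n\|\theta-z\|^2/20}d\Pi_k(\theta)\le(20\pi/n)^{d/2}(d/4)^{d/2}\le e^{-H_k}.$$
This proves (4.2) and the bound on $\mathcal E(k)$.

The uniform distribution on the ball of radius $\sqrt{d/n}$ about the projection of $\theta^\star$ gives
$$\mathcal V(k)\le(n\beta_k+d)/8+\tfrac d2\log(n/d)\le n\beta_k/8+5H_k.$$
Assumption B follows.

Finally, unconstrained least squares on $\mathbb R^d$ has expected residual sum of squares $(n-d)(\sigma^2+\beta_k)$. Hence
$$\mathcal F(k)\ge\{n\beta_k-d(\sigma^2+\beta_k)\}/8\ge n\beta_k/8-H_k.\qquad\square$$

### A.2. Proof of Theorem 3.1

We omit $k$. Let $g_\theta=\lambda\{\ell(\theta,\cdot)-\ell^\star\}$. Taking $n$th roots in Assumption A, and using $\ell\ge0$, we have
$$Pg_\theta=\frac{\lambda\mathcal L_n(\theta)}n,\qquad Pe^{-g_\theta}\le1,\qquad\log Pe^{\xi_2g_\theta}\le\frac{\xi_3}\lambda Pg_\theta,\qquad g_\theta\ge-W.\tag{S.1}$$
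Put $w_\theta=\{(g_\theta)_-\wedge1\}^2$, and define three nonnegative functions of the sample:
$$L=\lambda\widehat Q\mathcal L_n,\qquad T=\sum_i\int w_\theta(X_i)\,d\widehat Q(\theta),\qquad D=\sum_i\frac{(W(X_i)-b)_+}b.$$

*Step 1: Exponential moments.* We have $e^x\le1+2x$ on $[0,1]$, and $e^x(x\wedge1)^2\le6\psi(x)$ for $x\ge0$. By (S.1), $P\psi(-g_\theta)\le Pg_\theta$. Hence
$$Pe^{-g_\theta+w_\theta}\le1+12P\psi(-g_\theta)\le e^{12Pg_\theta}.$$
Apply (DV) to the function $\theta\mapsto\sum_i(w_\theta-g_\theta)(X_i)-12\lambda\mathcal L_n(\theta)$. This gives $T\le\Gamma+12L+Z'$, where $\mathbb Ee^{Z'}\le1$. Lemma A.1(2) gives $L\le(\lambda/\xi_1)(\Gamma+Z_k)$.

Thus $L+T$ is at most a combination of $\Gamma$, $Z_k$ and $Z'$ with positive constant coefficients. Hölder's inequality and Lemma A.1(3) yield $\mathbb Ee^{c(L+T)}\le e^{cv}$ for a small $c>0$ and $v=C\mathcal V$. Therefore, with $J=(L+T-v)_+$,
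$$\mathbb Ee^{cJ}\le2,\qquad \mathbb Ee^D\le(1+1/n)^n\le e.\tag{S.2}$$

*Step 2: Comparing two coupled samples.* Let $A$ be an event with $K=-\log P^n(A)\le t$, and take either coupling $(U,V)$ of Lemma A.2. In this step, $\widehat Q,L,T,D,J$ are evaluated at the sample $U$. By (DV) and (S.2), in both cases
$$\mathbb E(J+D)\le Ct.\tag{S.3}$$

Let $f=\int g_\theta\,d\widehat Q(\theta)$ and $\eta=Pf=L/n$. By (Cx) and (S.1), $f$ satisfies the hypotheses of Lemma A.3. Since $\widehat Q$ is also a feasible choice for the sample $V$,
$$\Gamma(V)-\Gamma(U)\le\sum_i\{f(V_i)-f(U_i)\}.$$
We may take expectations term by term. Indeed, $\Gamma$ and the $W(X_i)$ are integrable under both laws, $f\ge-W$, and $\sum_if(U_i)\le\Gamma(U)$.

Fix $0<a\le\xi_2/b$ and put $\bar f=a(f-\eta)$, so that $P\bar f=0$. Then
$$\begin{aligned}\mathbb E[\bar f(V_i)-\bar f(U_i)\mid\mathcal A_i]&=P[(q_i+1-p_i)\bar f]-p_i\bar f(U_i)\\&\le\mathrm{Ent}(q_i+1-p_i)+\log Pe^{\bar f}+p_i^2+\phi(\bar f(U_i)_-).\end{aligned}$$
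Here we used (DV) and the inequality $px\le p^2+\phi(x)$ for $p\in[0,1]$ and $x\ge0$. Summing over $i$ gives
$$a\,\mathbb E[\Gamma(V)-\Gamma(U)]\le5t+\mathbb E\Big[n\log Pe^{\bar f}+\sum_i\phi(\bar f(U_i)_-)\Big].\tag{S.4}$$

Since $(g_\theta)_-\le W$ and $b\ge1$, we have $(g_\theta)_-\le b\sqrt{w_\theta}+(W-b)_+$. Hence
$$\bar f(U_i)_-\le a\eta+ab\int\sqrt{w_\theta(U_i)}\,d\widehat Q(\theta)+a(W(U_i)-b)_+.$$
Now use $\phi(x+y+z)\le9\{\phi(x)+y^2+z\}$, Jensen's inequality and Lemma A.3. The bracket in (S.4) is at most
$$C\{a^2L+n\phi(aL/n)+a^2b^2T+abD\}.$$

Because $L+T\le v+J$, we have $n\phi(aL/n)\le4(a^2v^2/n+aJ)$. As $a\le ab\le1$, the bracket is therefore at most $C(a^2\Sigma+J+D)$, where $\Sigma=b^2\mathcal V+\mathcal V^2/n$. Combining this with (S.3), and using both couplings, we obtain
$$|\mathbb E[\Gamma\mid A]-\mathcal F|\le C(t/a+a\Sigma).$$

*Step 3: Conclusion.* Choose $a=\min\{\sqrt{t/\Sigma},\xi_2/b\}$. Every event $A$ of probability at least $e^{-t}$ then satisfies
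$$|\mathbb E[\Gamma\mid A]-\mathcal F|\le y:=C(\sqrt{t\Sigma}+bt).$$
Each of the events $\{\Gamma>\mathcal F+y\}$ and $\{\Gamma<\mathcal F-y\}$ would violate this inequality. So each has probability less than $e^{-t}$. $\square$

### A.3. Proof of Theorem 3.2

Work on the intersection of the event (3.2) with $\{Z\le t\}$. It has probability at least $1-3e^{-t}$.

For $\widehat k<j\le h(\widehat k)$ we have $\Gamma(\widehat k)<\Gamma(j)$. If $\mathcal F(j)\le\mathcal F(\widehat k)$, then (3.2) and the monotonicity of $r$ give
$$\mathcal F(\widehat k)\le\mathcal F(j)+2r(\mathcal F(\widehat k)).$$
Otherwise this inequality is trivial. Thus $\widehat k\ge k^\dagger$ and $\widehat m\ge h(k^\dagger)$. It follows that
$$\min_{j\le\widehat m}\Gamma(j)\le\mathcal F^\dagger+r(\mathcal F^\dagger).\tag{S.5}$$
Lemma A.1(2) bounds $\xi_1\widehat Q^{\le\widehat m}\mathcal L_n$ by the left side of (S.5) plus $\log M+t=u$. Since $u\le r(\mathcal F^\dagger)$, the risk bound follows.

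Finally, let $j$ be the largest minimizer of $F$ on $[\widehat m]$. If $j<\widehat k$, some $j'$ with $j<j'\le h(j)\le\widehat m$ has $F(j')\le F(j)$, which is a contradiction. The definition of $\widehat k$ also excludes $j>\widehat k$. So $j=\widehat k$, and (S.5) and (3.2) give $\widehat k\le k^\circ$. $\square$

### A.4. Proof of Corollary 3.3

If $C_2\ge32C_1$, the arithmetic–geometric mean inequality gives
$$r(x)\le\tau x/16+9C_1^2b^2u/\tau.$$
If $k^\dagger\ge k_\tau$, then $\mathcal F^\dagger\le\mathcal F^*_\tau$, and both claims follow from Theorem 3.2.

If $k^\dagger<k_\tau$, some $j$ with $k^\dagger<j\le h(k^\dagger)$ has $\mathcal F(k^\dagger)>(1+\tau)\mathcal F(j)$. Hence
$$\frac\tau2\mathcal F(k^\dagger)\le\mathcal F(k^\dagger)-\mathcal F(j)\le2r(\mathcal F(k^\dagger)).$$
This gives $\mathcal F^*_\tau\le\mathcal F^\dagger\le\mathcal F(k^\dagger)\le48C_1^2b^2u/\tau^2$. For $C_2$ large enough, Theorem 3.2 again gives the risk bound, and the hypothesis of the second claim excludes this case. $\square$

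## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

Let $N=\sum_k\pi_ke^{H_k-\Gamma(k)}$. By Lemma A.1(1) and Assumption D, $\mathbb EN\le1$. The condition in (4.1) is equivalent to $e^{-H_{m+1}}\le\delta e^{-\gamma}S_m$. Since $H_k$ is nondecreasing,
$$S_M-S_{\widetilde m}\le e^{-H_{\widetilde m+1}}N\le\delta e^{-\gamma}NS_{\widetilde m}.\tag{S.6}$$

The total variation distance is at most $(S_M-S_{\widetilde m})/S_M$. This is at most $\delta N$ when $\gamma\ge0$, and at most one otherwise. Part 1 follows.

Let $k^*$ attain the minimum in (2.1), and put $G=\Gamma(k^*)+\log(1/\pi_{k^*})$, so that $\mathbb EG=\mathcal G^*$. By (S.6),
$$-\log S_{\widetilde m}\le-\log S_M+\log(1+\delta e^{-\gamma}N)\le G+\gamma_-+\delta N.\tag{S.7}$$
Lemma A.1(2) and $\mathbb EZ\le0$ give part 2.

If $\widetilde m>k^*$, the stopping condition failed at $\widetilde m-1\ge k^*$, so $H_{\widetilde m}\le G+\gamma+\log(1/\delta)$. If $\widetilde m\le k^*$, then
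$$H_{\widetilde m}\le H_{k^*}\le G+\log N\le G+\log(1/\delta)+\delta N.$$
In both cases $H_{\widetilde m}\le G+\gamma_++\log(1/\delta)+\delta N$, which proves part 3. $\square$

### B.2. Proof of Theorem 4.2

*Part 1.* Assumption D holds by (3.1). Use (4.1) with $\delta=1$ and $B=\lambda(n-s)$. Since $\ell_n^\star=\sigma^2\sum_i\varepsilon_i^2$, we have $\mathbb E\gamma_-\le\sqrt n$ and $\mathbb E\gamma_+\le s+\sqrt n$ on $\mathcal P_s$.

Let $m'$ be the maximum of $\widetilde m$ and all indices $k$ with $H_k\le\sqrt n$, and return $\widehat Q^{\le m'}$. This procedure is fit-based. Theorem 4.1(3) and $H_{m'}\le H_{\widetilde m}+\sqrt n$ give the bound on $\mathbb EH_{m'}$.

If $H_{k^*}\le\sqrt n$, then $m'\ge k^*$, and Lemma A.1(2) gives $\xi_1\mathbb E\,\widehat Q^{\le m'}\mathcal L_n\le\mathcal G^*$. Otherwise $\mathcal G^*\ge H_{k^*}>\sqrt n$. Since $S_{m'}\ge S_{\widetilde m}$, (S.7) then gives
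$$\xi_1\mathbb E\,\widehat Q^{\le m'}\mathcal L_n\le\mathcal G^*+\sqrt n+1\le3\mathcal G^*.$$
As $\xi_1=1/20$, the claim follows.

*Part 2.* The case $k=1$ is trivial. Let $k\ge2$, and suppose that $\mathbb P(m'\le k-1)>1/2$ when $\theta^\star=0$ and $\sigma=1$.

Put $\Delta=s+\sqrt n/2\le n/4$. Consider the alternative
$$\theta^\star=\sqrt{\Delta/n}\,e_{d_k},\qquad\sigma^2=1-s/n,$$
which lies in $\mathcal P_s$. Under both distributions, the responses are i.i.d. centred normal variables, independent of the first $d_{k-1}$ covariates. Their variances are $1$ and $1+x$, where $x=1/(2\sqrt n)$.

The Kullback–Leibler divergence between the two laws of these data is $\frac n2\{x-\log(1+x)\}\le1/16$. By Pinsker's inequality, $\{m'\le k-1\}$ has probability at least $1/4$ under the alternative. On this event $\widehat Q\mathcal L_n\ge\Delta$, so the expected risk is at least $\Delta/4$.

However, the alternative has $\beta_k=0$, so (3.1) gives $R\mathcal G^*\le R(5H_k+\log M)<\Delta/4$. This is a contradiction. $\square$

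### B.3. Proof of Theorem 4.3

For $k>m$ and $\theta\in\mathbb R^{d_k}$, strong convexity gives
$$\lambda\ell_n(\theta)\ge\lambda\ell_n(\bar\theta)-\frac{\|g_k\|^2}{2\mu}+\frac\mu2\|\theta-\bar\theta+g_k/\mu\|^2.$$
By (DV) and (4.2), $F(k)$ is therefore at least the right side of (4.3). At the stopping index, each omitted model has $e^{-F(k)}\le(\delta/M)e^{-F(j)}$. This proves the total variation bound.

Let $k_1$ minimize $\Gamma$ over $[M]$. Expanding instead about the minimizer of $\ell_n$ on $\mathbb R^{d_{k_1}}$ gives
$$\Gamma(k_1)\ge H_{k_1}-O_{k_1}\ge H_{k_1}/2-x.$$
This proves the second claim when $\check m\le k_1$.

If $\check m>k_1$, consider step $m=\check m-1$. At this step $\Gamma(j)=\Gamma(k_1)$, and (4.3) fails for some $k\ge\check m$. Put $z=\lambda\ell_n^\triangle(\bar\theta)$. By Jensen's inequality, $z\le\Gamma(j)$. Moving from $\bar\theta$ to $\bar\theta-g_k/(\kappa\mu)$ lowers $\lambda\ell_n$ by at least $\|g_k\|^2/(2\kappa\mu)$, so $\|g_k\|^2/(2\mu)\le\kappa(z+O_k)$. The failure of (4.3) now gives
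$$H_k<\Gamma(j)-z+\kappa(z+O_k)+\log\frac M\delta\le\kappa\Gamma(k_1)+\frac{H_k}2+x+\log\frac M\delta.$$
Since $H_{\check m}\le H_k$, the claim follows. $\square$

### B.4. Proof of Corollary 4.4

Condition (4.2) holds by Lemma A.4. The singular values of an $n\times d$ standard Gaussian matrix, with $d\le n$, lie within $\sqrt d+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $y=\sqrt n/5$. The Hessian of $\lambda\ell_n$ is one quarter of the Gram matrix. The hypothesis of Theorem 4.3 therefore holds with $\kappa=5$, with probability at least $1-2e^{-n/50}$.

Let $\mathsf P_k$ be the orthogonal projection in $\mathbb R^n$ onto the span of the first $d_k$ covariate vectors and the true regression vector. Then $O_k\le\lambda\sigma^2\|\mathsf P_k\varepsilon\|^2$. Given the covariates, $\|\mathsf P_k\varepsilon\|^2$ is $\chi^2_p$ with $p\le2d_k$.

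By Lemma 1 of Laurent and Massart (2000), $\mathbb P(\chi^2_p>p+2\sqrt{pu}+2u)\le e^{-u}$. Taking $u=t+\log M$, we find that with probability at least $1-e^{-t}$,
$$\kappa O_k\le5d_k+4u\le H_k/2+4u\qquad\text{for all }k.$$
The last step holds for large $n$ because $d_M=o(n)$.

Finally, Lemma A.1(3) and Assumption B give $\Gamma(k^*)\le C(\mathcal G^*+t)$ with probability at least $1-e^{-t}$. Apply Theorem 4.3 with $x=4u$, and note that $\log M\le\mathcal G^*$. $\square$
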